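# Solutions and sets of uniqueness of Bellman equations for discrete time multi-parameter optimal stopping problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the equation $f=\max\{g,T_1f,\dots,T_df\}$, where the $T_i$ are commuting sub-Markov kernels on a measurable space and the negative part of $g$ has bounded expectations. We show that a finite solution is determined by the $d$ limits $\lim_nT_i^nf$, and we find exactly which limits occur. For independent Markov chains on spaces with measurable points, we characterize the sets $D$ such that, for every such $g$, two solutions which have bounded difference and agree on $D$ are identical. The criterion involves running only one chain at a time.

Keywords: Bellman equation \* commuting kernels \* multi-excessive function \* set of uniqueness \* multi-parameter optimal stopping problem

## 1 Introduction

Let $\mathbf N=\{0,1,\dots\}$, and give $\mathbf N^d$ the coordinatewise order. Its unit vectors are $e_1,\dots,e_d$, and $|z|=z_1+\dots+z_d$. Let $T_1,\dots,T_d$ be sub-Markov kernels on a measurable space $(E,\mathcal B)$ such that $T_iT_j=T_jT_i$. We write
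$$T^z=T_1^{z_1}\cdots T_d^{z_d},\qquad \hat Tf=\max_iT_if .$$

The basic example, which we call the *product case*, comes from independent, possibly killed, Markov chains $X^i$ with kernels $P_i$ on spaces $(E_i,\mathcal B_i)$. Here $E=E_1\times\dots\times E_d$, the kernel $T_i$ applies $P_i$ to the $i$-th variable, and $X(z)=(X^1(z_1),\dots,X^d(z_d))$. A strategy $\{\sigma_n\}$ starts at $0\in\mathbf N^d$ and at each step advances one chain, chosen on the basis of the past. A tactic is a strategy together with a stopping time $\tau$. For a measurable reward $g:E\to\mathbf R$, the optimal value $S(x)$ is the supremum of $\mathbf E_x[g(X(\sigma_\tau))]$ over the tactics with $\tau<\infty$ a.s. The corresponding Bellman equation is
$$f=\max\{g,T_1f,\dots,T_df\}.\tag{1}$$
By a *solution* we always mean a real-valued measurable solution. Our assumption on the reward is
$$\sup_{z\in\mathbf N^d}T^zg^-(x)<\infty,\qquad x\in E.\tag{A}$$
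It holds if $g$ is bounded below. In the product case it follows from the usual condition
$$A^-:\quad \mathbf E_x[\sup_zg^-(X(z))]<\infty,\qquad x\in E .$$

Stopping problems of this kind go back to Krengel and Sucheston [8] and Mandelbaum and Vanderbei [11]. For $d=1$, uniqueness for (1) was treated by Grigelionis and Shiryayev [7] and Grigelionis [6], and the solutions were described by Lazrieva [9]; see also [14]. Tanaka [15] studied the product case with $d=2$. His uniqueness theorem [15, Theorem 3.1] states that two solutions with bounded difference which agree outside a set $G$ are equal, provided that
$$\rho_n(G)=\sup_G(\hat T_G)^n1<1\ \text{ for some }n,\qquad\text{where }\hat T_Gf=\hat T(1_Gf).\tag{2}$$
Thus *every* strategy is required to leave $G$, at a uniform rate.

Other related results concern general control problems, which also allow running costs. On a finite state space the set of solutions was described by Schweitzer and Federgruen [13] and Akian and Gaubert [1]. For deterministic problems on infinite spaces it was described by Akian, Gaubert and Walsh [2]. For stochastic problems on infinite spaces, Bertsekas [3] proves uniqueness in a class defined by a limit condition along all proper policies, and points out that a full description of the solutions is open. Peng, Stachurski and Yang [12] dispense with uniform rates, but assume stability of every policy operator. For two Brownian motions or random walks on a rectangle, Mandelbaum, Shepp and Vanderbei [10] and Cairoli and Dalang [5] solved the switching problem with data on the sides.

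Our aim is to show that, under (A), it is enough to examine the $d$ strategies which never switch. We obtain two main results.

* In the product case with measurable points, we replace (2) by a condition which is necessary and sufficient for uniqueness to hold for all $g$ satisfying (A) (Theorem 3.2). It may hold even though some strategy stays in $G$ forever with positive probability.
* For arbitrary commuting kernels, we describe all solutions of (1), bounded or not, by their limits $\lim_nT_i^nf$ (Theorem 4.1). This gives a necessary and sufficient condition for a solution to be the smallest one, which under $A^-$ is $S$.

The theorem based on (2) needs no lower bound on $g$. Example 3.1 shows that for our criterion the assumption (A) cannot be omitted.

## 2 Multi-excessive functions and their limits

This section leads to a comparison theorem on which the rest of the paper depends.

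**Definition 2.1** *A measurable function $f$ is multi-excessive if $T_if$ is defined and $T_if\le f$ for every $i$. We denote by $\mathbf M$ the set of real-valued multi-excessive functions which satisfy* (A).

The set $\mathbf M$ is closed under addition and contains the nonnegative constants. If $g$ satisfies (A), then every solution of (1) belongs to $\mathbf M$.

The first lemma is due to Mandelbaum and Vanderbei [11] in the product case.

**Lemma 2.1** *Let $u$ be a real measurable function satisfying* (A). *Put $u_0=u$ and $u_{n+1}=\max\{u,\hat Tu_n\}$. Then $u_n$ increases to the smallest multi-excessive majorant $Ru\le\infty$ of $u$, and $Ru=\max\{u,\hat TRu\}$.*

*Proof.* By induction, the sequence increases and lies below every multi-excessive majorant of $u$. The equation follows by monotone convergence, and shows that $Ru$ is such a majorant. □

We put $V=Rg$. Under (A), the equation (1) has a solution if and only if $V$ is finite, and $V$ is then the smallest solution.

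In the product case under $A^-$ we have $S=V$ (see [11] and [15, Theorem 2.1(i)]). Indeed, the $n$-th approximation of $Rg$ is attained by a tactic with $\tau\le n$, so $V\le S$. If $V(x)<\infty$, then $V(X(\sigma_n))$ is a supermartingale with an integrable lower bound, so $S(x)\le V(x)$ by optional stopping and Fatou's lemma.

For a nonempty set $I\subset[d]=\{1,\dots,d\}$ put $e_I=\sum_{i\in I}e_i$. For $f\in\mathbf M$ put
$$H_If=\lim_nT^{ne_I}f,\qquad H_if=H_{\{i\}}f=\lim_nT_i^nf .$$
These are the harmonic parts in the Riesz decompositions of $f$. For the representation theory of separately excessive functions, see Cairoli [4].

**Lemma 2.2** *Let $f\in\mathbf M$. Then $T^zf$ is nonincreasing in $z$, and $\sup_zT^z|f|<\infty$ pointwise. Moreover $H_If\in\mathbf M$ and*
$$T^zH_If=\lim_nT^{z+ne_I}f.\tag{3}$$
*For $i\in I$ we have $T_iH_If=H_If\le H_if\le f$. Finally, $H_iH_jf=H_jH_if$.*

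*Proof.* Apply $T^z$ to the inequality $T_if^++f^-\le f^++T_if^-$. By induction we get $T^zf^+<\infty$ and $T^{z+e_i}f\le T^zf$. Hence $T^z|f|\le f+2T^zf^-$ is bounded in $z$, and $H_If$ is finite.

By Fatou's lemma, $T^z|H_If|\le\sup_wT^w|f|$. Since $H_If\le T^{ne_I}f\le f$, dominated convergence gives (3). The other assertions follow from (3) and monotonicity in $z$. In particular, $H_iH_jf=\inf_{m,n}T_i^mT_j^nf$. □

The operators $H_i$ are clearly additive and monotone on $\mathbf M$.

**Definition 2.2** *An excessive array is a family $F=(F_w)_{w\in\mathbf N^d}$ of measurable functions $E\to[0,\infty]$ such that $T_jF_{w+e_j}\le F_w$ for all $w$ and $j$.*

A countable sum of excessive arrays is an excessive array. The next lemma is an analytic form of the optional sampling argument along strategies (compare [8], [11]).

**Lemma 2.3** *Let $p,q\ge0$ be finite measurable functions, and let $z\in\mathbf N^d$.*

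(i) *If $F$ is an excessive array and $F_w\ge p$ for all $w\ge z$, then $T^zRp\le F_0$.*

(ii) *If $F$ is an excessive array and $F_w\ge p$ whenever $|w|=n$, then $\hat T^np\le F_0$.*

(iii) *Suppose that $T_jq\le q$ for all $j\in I$. Then there is an excessive array with $F_0=T^zq$ and $F_w=q$ for all $w$ in*
$$U(z,I)=\{w:\ w_j\ge z_j\text{ for }j\in I,\quad w_j=z_j\text{ for }j\notin I\}.$$

*Proof.* (i) Let $p_n$ be the approximations of $Rp$ in Lemma 2.1. By induction on $n$, we have $p_n\le F_w$ for all $w\ge z$. Hence $T^zRp\le T^zF_z\le F_0$.

(ii) By induction on $k\le n$, we have $\hat T^kp\le F_w$ whenever $|w|=n-k$.

(iii) With the positive part taken coordinatewise, put
$$F_w=\begin{cases}T^{(z-w)^+}q&\text{if }w_l\le z_l\text{ for all }l\notin I,\\ 0&\text{otherwise.}\end{cases}$$
This family has the required values. To check $T_jF_{w+e_j}\le F_w$, we may assume that $w+e_j$, and hence $w$, falls under the first case. If $w_j<z_j$, equality holds because the kernels commute. If $w_j\ge z_j$, then necessarily $j\in I$, and
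$$T_jF_{w+e_j}=T^{(z-w)^+}T_jq\le F_w .\qquad\square$$

The function $f-H_if$ vanishes at infinity in the direction $i$, but it need not be excessive for the other kernels. The essential point is that its smallest multi-excessive majorant still vanishes in that direction.

**Proposition 2.1** *Let $f\in\mathbf M$ and $i\in[d]$, and put $r_i[f]=R(f-H_if)$. Then*
$$0\le r_i[f]\in\mathbf M,\qquad f\le H_if+r_i[f],\qquad H_i(r_i[f])=0 .$$

*Proof.* Put $p=f-H_if\ge0$, and put $q_I=f-H_If$ for $I\ni i$. By Lemma 2.2, $p\le q_I$ and $T_jq_I\le q_I$ for $j\in I$. In particular $Rp\le q_{[d]}<\infty$. This proves the first two assertions.

Fix $x\in E$ and $\epsilon>0$. In the compact space $(\mathbf N\cup\{\infty\})^d$ consider the countable set $K=\{\zeta:\zeta_i=\infty\}$. Choose numbers $\epsilon_\zeta>0$ with $\sum_{\zeta\in K}\epsilon_\zeta\le\epsilon$.

For $\zeta\in K$ let $I(\zeta)=\{j:\zeta_j=\infty\}$, and let $\zeta(k)\in\mathbf N^d$ be obtained by replacing each infinite coordinate of $\zeta$ by $k$. By (3),
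$$T^{\zeta(k)}q_{I(\zeta)}(x)=T^{\zeta(k)}f(x)-T^{\zeta(0)}H_{I(\zeta)}f(x)\longrightarrow0\qquad(k\to\infty).$$
Choose $k=k_\zeta$ for which this number is at most $\epsilon_\zeta$. Let $U_\zeta$ be the subset of $(\mathbf N\cup\{\infty\})^d$ defined by the same conditions as $U(\zeta(k_\zeta),I(\zeta))$. It is an open neighbourhood of $\zeta$. Lemma 2.3(iii) gives an excessive array $F^\zeta$ with
$$F^\zeta_0(x)\le\epsilon_\zeta,\qquad F_w^\zeta\ge p\quad\text{for }w\in U_\zeta\cap\mathbf N^d .$$

The compact sets $\{w:w_i\ge m\}\setminus\bigcup_\zeta U_\zeta$ decrease in $m$ and have empty intersection. So one of them is empty. For that $m$, the array $F=\sum_\zeta F^\zeta$ satisfies $F_w\ge p$ for all $w\ge me_i$. By Lemma 2.3(i),
$$0\le H_iRp(x)\le T_i^mRp(x)\le F_0(x)\le\epsilon .\qquad\square$$

**THEOREM 2.1** *Let $g$ satisfy* (A) *and let $f$ be a solution of* (1). *If $u\in\mathbf M$, $u\ge g$, and $u\ge H_if$ for every $i$, then $u\ge f$.*

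*Proof.* Put $\delta=(f-u)^+$. If $\delta(x)>0$, then $f(x)>g(x)$, so $f(x)=T_jf(x)$ for some $j$. Hence $\delta(x)\le T_j(f-u)(x)\le T_j\delta(x)$. Therefore $\delta\le\hat T\delta$ on $E$.

Put $r_i=r_i[f]$. Then $\delta\le f-H_if\le r_i$ for every $i$. Fix $k$, and let $F$ be the sum over $i$ of the arrays of Lemma 2.3(iii) with $q=r_i$, $I=[d]$ and $z=ke_i$. If $|w|=dk$, then $w_i\ge k$ for some $i$, so $F_w\ge r_i\ge\delta$. By Lemma 2.3(ii),
$$\delta\le\hat T^{dk}\delta\le\sum_{i=1}^dT_i^kr_i .$$
By Proposition 2.1, the right side tends to $0$ as $k\to\infty$. □

**Remark 2.1** The theorem fails for kernels which do not commute. On $\{0,1,2\}$, let $T_1$ move $1\to2\to0$ and let $T_2$ move $2\to1\to0$, with $0$ absorbing. For $g=0$, the function $f=1_{\{1,2\}}$ is a nonzero solution, although $T_1^2f=T_2^2f=0$.

## 3 Uniqueness criteria for the equation (1)

We first give a sufficient condition for commuting kernels, and then the exact condition in the product case. We write $1_GT_i$ for the operator $f\mapsto1_G\cdot T_if$.

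**THEOREM 3.1** *Let $g$ satisfy* (A) *and let $G\in\mathcal B$. Let $f_1,f_2$ be solutions of* (1) *with $f_1\le f_2$ on $E\setminus G$. If*
$$\liminf_n\,(1_GT_i)^n(f_1-f_2)^+=0\quad\text{pointwise, for every }i,$$
*then $f_1\le f_2$ on $E$. In particular, if*
$$\lim_n\,(1_GT_i)^n1=0\quad\text{pointwise, for every }i,\tag{4}$$
*then two solutions with bounded difference which agree on $E\setminus G$ are identical.*

*Proof.* Fix $i$ and put $\delta=(H_if_1-f_2)^+$. Since $T_iH_if_1=H_if_1$ and $T_if_2\le f_2$, we have $\delta\le T_i\delta$. Also $\delta\le(f_1-f_2)^+$, so $\delta$ vanishes outside $G$. Hence
$$\delta\le(1_GT_i)^n\delta\le(1_GT_i)^n(f_1-f_2)^+$$
for all $n$, and $\delta=0$. Now apply Theorem 2.1 with $f=f_1$ and $u=f_2$. □

The condition (2) implies (4), because $(1_GT_i)^{k(n+1)}1\le\rho_n(G)^k$.

To obtain a necessary condition we have to take recurrence into account. Let $P$ be a sub-Markov kernel on a space whose points are measurable, and let $Y$ be its chain. Functions are taken to be $0$ after the chain is killed. Let $\theta(a)$ be the probability that $Y$, started at $a$, returns to $a$.

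**Definition 3.1** *A cell of $P$ is a set of one of the following two kinds:*

* *a singleton $\{a\}$ with $\theta(a)<1$;*
* *a nonempty countable set $C$, with $P(a,C)=1$ for all $a\in C$, on which the chain is irreducible and recurrent.*

On a countable space the cells are the transient states and the recurrent classes. In general they need not cover the space, but the next lemma shows that they are sufficient for our purpose. We write $\mathbf M(P)$ for the class $\mathbf M$ of the single kernel $P$.

**Lemma 3.1** *Let $u,v\in\mathbf M(P)$.*

(i) *The function $u$ is constant on each cell.*

(ii) *For every point $a$ there is a point $b$, belonging to some cell, such that $u(b)=u(a)$ and $v(b)=v(a)$.*

*Proof.* Only points $a$ with $\theta(a)=1$ need attention. Under $\mathbf P_a$ the chain is then never killed, and its excursions from $a$ are independent and identically distributed. The supermartingale $u(Y_n)$ is bounded in $L^1$, so it converges a.s., necessarily to $u(a)$. The maxima of $|u-u(a)|$ over the successive excursions thus form an i.i.d. sequence tending to $0$. Hence they vanish a.s. It follows that $u=u(a)$ almost everywhere for the probability measure
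$$\mu=\sum_{n\ge0}2^{-n-1}P^n(a,\cdot).$$
The same holds for $v$. This proves (i), since $\mu$ charges every point of a cell containing $a$.

The chain started at $a$ returns to $a$ infinitely often. By the Markov property, for $\mu$-almost every $b$ the chain started at $b$ reaches $a$ a.s. Let $C=\{b:\mu(\{b\})>0\}$, which is a countable set containing $a$.

Suppose that $\mu(C)=1$. Since $\mu P$ is a probability measure and $\mu P\le2\mu$, we have $P(b,C)=1$ for $b\in C$. Every point of $C$ communicates with $a$. So $C$ is a cell, and we take $b=a$.

Suppose that $\mu(C)<1$. Then we can choose $b\notin C$ such that $u(b)=u(a)$, $v(b)=v(a)$, and $a$ is reached from $b$ a.s. After reaching $a$, the chain a.s. never visits $b$. Hence $\theta(b)<1$, and $\{b\}$ is a cell. □

We return to the product case. For fixed $i$ we write a point of $E$ as $(a,y)$, with $a\in E_i$ and $y=(y_j)_{j\ne i}$. Let $D\in\mathcal B$, and let $C=\prod_{j\ne i}C_j$, where $C_j$ is a cell of $P_j$. Put
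$$D_{i,C}=\{a\in E_i:(a,y)\in D\text{ for some }y\in C\},\qquad \alpha_{i,C}=\lim_n\,(1_{E_i\setminus D_{i,C}}P_i)^n1 .$$
The set $D_{i,C}$ is measurable because $C$ is countable. The number $\alpha_{i,C}(a)$ is the probability that $X^i$, started at $a$, is never killed and never visits $D_{i,C}$.

**THEOREM 3.2** *Consider the product case, assume that the points of each $E_i$ are measurable, and let $D\in\mathcal B$. The following are equivalent.*

(i) *$\alpha_{i,C}=0$ on $E_i$ for every $i$ and every product of cells $C=\prod_{j\neq i}C_j$.*

(ii) *For every $g$ satisfying* (A)*, and all solutions $f_1,f_2$ such that $f_1-f_2$ is bounded above,*
$$\sup_E\,(f_1-f_2)^+=\sup_D\,(f_1-f_2)^+\qquad(\sup\emptyset=0).$$

(iii) *For every $g$ satisfying* (A)*, two solutions with bounded difference which agree on $D$ are identical.*

(iv) *For every bounded $g$, two bounded solutions which agree on $D$ are identical.*

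*Proof.* The implications (ii) ⇒ (iii) ⇒ (iv) are clear.

(i) ⇒ (ii). Put $c=\sup_D(f_1-f_2)^+$ and $u=f_2+c\in\mathbf M$. Fix $i$, and put $h=H_if_1$ and $\delta=(h-u)^+$. The function $\delta$ is bounded, vanishes on $D$, and satisfies $\delta\le T_i\delta$.

As functions of the $j$-th variable alone, $h$ and $u$ belong to $\mathbf M(P_j)$. Apply Lemma 3.1(i) to one variable at a time. It shows that $\delta(a,\cdot)$ is constant on every product of cells $C$. For $y\in C$, the function $\delta(\cdot,y)$ therefore vanishes on $D_{i,C}$, and so
$$\delta(\cdot,y)\le(1_{E_i\setminus D_{i,C}}P_i)^n\delta(\cdot,y)\qquad\text{for all }n.$$
Hence $\delta(\cdot,y)\le(\sup\delta)\,\alpha_{i,C}=0$.

Next apply Lemma 3.1(ii) to $h$ and $u$, successively in the variables $j\ne i$. It shows that every value of $\delta$ is taken at a point $(a,y)$ with $y$ in a product of cells. Thus $\delta=0$ on $E$.

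We have shown that $H_if_1\le u$ for every $i$. By Theorem 2.1, $f_1\le f_2+c$.

(iv) ⇒ (i). Suppose that $\alpha=\alpha_{i,C}$ is not identically $0$. Put $s=\lim_nP_i^n1$. Then
$$P_is=s,\qquad 0\le\alpha\le s,\qquad \alpha\le P_i\alpha,\qquad \alpha=0\text{ on }D_{i,C}.$$

For $j\neq i$ we define a function $v_j$ on $E_j$. If $C_j=\{a_j\}$ is a cell of the first kind, let $v_j(b)$ be the probability that $X^j$, started at $b$, visits $a_j$ at some time $n\ge0$. Then $v_j-P_jv_j=(1-\theta(a_j))1_{C_j}$. If $C_j$ is of the second kind, let $v_j=1$, and note that $P_j1_{C_j}\ge1_{C_j}$.

Choose $\epsilon>0$ with $\epsilon\le1-\theta(a_j)$ for each of the cells $C_j$ of the first kind. For every $j\ne i$ we then have $1_{C_j}\le v_j\le1$, and both $v_j$ and $v_j-\epsilon1_{C_j}$ are $P_j$-excessive. Put
$$f_2(a,y)=s(a)\prod_{j\ne i}v_j(y_j),\qquad f_1(a,y)=f_2(a,y)-\epsilon\,\alpha(a)1_C(y).$$

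The function $f_2$ is multi-excessive and $T_if_2=f_2$. Since $\alpha\le P_i\alpha$, we have $T_if_1\le f_1$. As a function of $y_j$ alone, $f_1$ has the form
$$\beta v_j-\epsilon\gamma1_{C_j}=(\beta-\gamma)v_j+\gamma(v_j-\epsilon1_{C_j}),\qquad0\le\gamma\le\beta ,$$
which is $P_j$-excessive. So $f_1$ is multi-excessive too.

Take $g=f_1$. Then $f_1$ and $f_2$ are different bounded solutions of (1). They agree on $D$, because $(a,y)\in D$ and $y\in C$ imply $\alpha(a)=0$. This contradicts (iv). □

**Corollary 3.1** *In the setting of Theorem 3.2, suppose that $\theta(a)<1$ for every point $a$ of every factor. Then* (4)*, with $G=E\setminus D$, is necessary and sufficient for* (iii).

*Proof.* The cells are exactly the singletons, so (i) is (4). □

The corollary covers all transient chains on countable spaces, and all chains whose transition probabilities give no mass to points. For example, for two simple random walks on $\mathbf Z^3$, a set $D$ satisfies (iii) exactly when each of its horizontal and vertical sections is hit a.s. from every starting point. At the other extreme, if all the chains are countable, irreducible and recurrent, then every nonempty $D$ satisfies (i).

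**Example 3.1** We show that (4) is strictly weaker than (2), and that (A) cannot be omitted from Theorems 3.1 and 3.2.

Take two chains on $\mathbf N\cup\{n':n\in\mathbf N\}$. From $n$, each moves to the absorbing state $n'$ with probability $p_n=2^{-n-1}$, and otherwise to $n+1$. Let
$$G=\{(n,n),\ (n+1,n):n\in\mathbf N\}.$$
Then $(1_GT_i)^31=0$ for $i=1,2$, so (4) holds.

Consider the strategy which uses $T_1$ at $(n,n)$ and $T_2$ at $(n+1,n)$. Let $\delta$ be its probability of staying in $G$ forever, with $\delta=0$ outside $G$. Then $\delta(n,n)=\prod_{k\ge n}(1-p_k)^2$ is positive and tends to $1$. Hence $\rho_k(G)=1$ for all $k$. Nevertheless, Theorem 3.1 gives uniqueness for every $g$ satisfying (A).

Now define a reward $g\le0$ by
$$g(n,m)=0,\quad g(n',m)=-\frac{1_{\{n\ne m\}}}{p_n},\quad g(n,m')=-\frac{1_{\{n\ne m+1\}}}{p_m},\quad g(n',m')=-\frac1{p_np_m}.$$
All transition probabilities have finite support, and
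$$T_1g(n,m)=-1_{\{n\ne m\}},\qquad T_2g(n,m)=-1_{\{n\ne m+1\}},$$
$$T_2g(n',m)\le-1/p_n\le g(n',m),\qquad T_1g(n,m')\le-1/p_m\le g(n,m').$$
Thus $g$ is multi-excessive, and so it solves (1).

The function $g+\delta$ also solves (1). At a point of $G$, the kernel used by the strategy preserves its value. For every other choice of a point $(n,m)$ and a kernel, $T_i(g+\delta)\le-1+1=0$. At points with a primed coordinate, $\delta=T_1\delta=T_2\delta=0$. So $g$ and $g+\delta$ are different solutions with bounded difference which agree outside $G$.

**Remark 3.1** As in [15], the equation (1) is required on all of $E$. If it is imposed only on $G$, then (4) does not give uniqueness. In Example 3.1, with reward $0$, both $0$ and $\delta$ solve the equation on $G$ and vanish outside $G$.

## 4 The set of solutions of the equation (1)

By Theorem 2.1, a solution $f$ is determined by $H_1f,\dots,H_df$. We now find which limits can be prescribed.

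**Definition 4.1** *Let $g$ satisfy* (A) *and let $V$ be finite. A boundary system for $g$ is a $d$-tuple $(h_1,\dots,h_d)\in\mathbf M^d$ such that, for all $i$ and $j$,*
$$T_ih_i=h_i,\qquad H_ih_j=H_jh_i,\qquad h_i\ge H_iV.\tag{5}$$

These conditions define a convex set, and $g$ enters only through the last one. One may think of $h_i$ as the data on the face $z_i=\infty$, by analogy with the data on the sides of the rectangle in [5], [10]. The second condition says that the data agree where two faces meet.

**THEOREM 4.1** *Let $T_1,\dots,T_d$ be commuting sub-Markov kernels, let $g$ satisfy* (A)*, and let $V$ be finite.*

(i) *The map $f\mapsto(H_1f,\dots,H_df)$ is a bijection from the set of solutions of* (1) *onto the set of boundary systems for $g$. Its inverse is given by*
$$f=R\big(\max\{g,h_1,\dots,h_d\}\big).\tag{6}$$

(ii) *For any two solutions $f_1$ and $f_2$,*
$$\sup_E\,(f_1-f_2)^+=\max_i\,\sup_E\,(H_if_1-H_if_2)^+ .$$
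*In particular, the bijection preserves the order in both directions and preserves the uniform distance.*

*Proof.* We begin with (ii). The inequality $\ge$ holds because $H_if_1-H_if_2=\lim_nT_i^n(f_1-f_2)$. If the right side is a finite number $c$, then Theorem 2.1 with $u=f_2+c$ gives the inequality $\le$.

(i) A solution $f$ belongs to $\mathbf M$ and satisfies $f\ge V$. By Lemma 2.2, $(H_if)_i$ is a boundary system. The map is injective by (ii).

Conversely, let $(h_i)_i$ be a boundary system and define $f$ by (6). Fix $i$ and put
$$r=r_i[V]+\sum_{j=1}^dr_i[h_j].$$
By Proposition 2.1, $r\in\mathbf M$ and $H_ir=0$. By the same proposition and (5),
$$g\le V\le H_iV+r\le h_i+r,\qquad h_j\le H_ih_j+r=H_jh_i+r\le h_i+r .$$
Thus $h_i+r$ is a multi-excessive majorant of $\max\{g,h_1,\dots,h_d\}$, and so
$$h_i\le f\le h_i+r .$$
It follows that $f$ is finite, that $f\in\mathbf M$, and that $H_if=h_i$.

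By Lemma 2.1, $f=\max\{g,h_1,\dots,h_d,\hat Tf\}$. Since $h_i=T_ih_i\le T_if$, the terms $h_i$ can be dropped from this maximum. Hence $f$ solves (1). □

For example, take two conservative chains whose bounded harmonic functions are constant, and let $g$ be bounded. The bounded solutions are then exactly the functions $R(\max\{g(x,y),u(x),v(y)\})$, where $u$ and $v$ are bounded and excessive for $P_1$ and $P_2$ respectively, and
$$\lim_nP_1^nu=\lim_nP_2^nv,\qquad u\ge H_2V,\qquad v\ge H_1V.$$
Different pairs $(u,v)$ give different solutions.

The following three corollaries are stated under the assumptions of Theorem 4.1.

**Corollary 4.1** *A solution $f$ equals $V$ if and only if $\lim_nT_i^nf\le V$ for every $i$. In the product case under $A^-$, this is a necessary and sufficient condition for $f=S$.*

*Proof.* Necessity follows from $H_iV\le V$. Sufficiency is Theorem 2.1 with $u=V$. □

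**Corollary 4.2** *Let $\varphi\in\mathbf M$ and $\varphi\ge g$. The successive approximations $\varphi_0=\varphi$, $\varphi_{n+1}=\max\{g,\hat T\varphi_n\}$ decrease to the solution with boundary system $(H_i\varphi)_i$.*

*Proof.* Since $\varphi\ge V$, the tuple $(H_i\varphi)_i$ is a boundary system. Let $f$ be its solution. By (6), $f\le\varphi$, and by induction $f\le\varphi_{n+1}\le\varphi_n$. By dominated convergence the limit $\varphi_\infty$ is a solution. It satisfies $H_i\varphi_\infty\le H_i\varphi=H_if$, so $\varphi_\infty\le f$. □

Under (A), this identifies the solution obtained in [15, Lemma 2.3] from $\varphi(x)=\mathbf E_x[\sup_zg(X(z))]$. The next corollary gives the exact form of [15, Corollary 3.1].

**Corollary 4.3** (i) *$V$ is the only solution at bounded distance from $V$ if and only if $T_i^n1\to0$ pointwise for every $i$.*

(ii) *$V$ is the only solution if and only if there is no nonzero $h\in\mathbf M$ such that $h\ge0$ and $T_ih=h$ for some $i$. In the product case, this means that no $P_i$ has a nonzero, nonnegative, finite harmonic function.*

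*Proof.* Let $0\le h\in\mathbf M$. By Corollary 4.2 there is a solution $f$ with $V\le f\le V+h$ and $H_if=H_iV+H_ih$ for all $i$. Taking $h=1$ proves necessity in (i). Taking $h$ as in (ii) proves necessity in (ii).

Conversely, let $f\ne V$ be a solution. Then $H_if-H_iV$ is nonnegative and nonzero for some $i$. If $f-V\le c$, this function is at most $cH_i1$, which proves (i). In any case, $h=H_if-H_{[d]}V$ is multi-excessive, satisfies $T_ih=h$, and is at least $H_if-H_iV$. This proves the first statement of (ii).

In the product case, a nonzero section of such an $h$ in the $i$-th variable is $P_i$-harmonic. Conversely, a nonnegative finite $P_i$-harmonic function, regarded as a function on $E$, is multi-excessive and invariant under $T_i$. □

**Remark 4.1** In [15, Proposition 4.1], the pathwise condition
$$\limsup_zg(X(z))\ge\limsup_zf(X(z))$$
is stated to be sufficient for $f=S$. It is not sufficient, even for bounded $f$ and $g$, because the upper limit takes in points which a strategy is unlikely to find. Corollary 4.1 takes its place.

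To see this, let both chains live on $\mathbf N\times[0,1)$ and move from $(n,a)$ to $(n+1,U)$, with $U$ uniformly distributed. Put $p_k=(k+2)^{-2}$. Let $g((s,a),(t,b))$ be $1$ if the fractional part of $a+b$ is less than $p_{s+t}$, and $0$ otherwise. The function $g+\sum_{k>s+t}p_k$ is multi-excessive, so $S<1/2$ wherever $g=0$. Hence the solution $f=1$ differs from $S$.

On the other hand, for any starting point the events $\{g(X(z))=1\}$, $z\ge(1,1)$, are pairwise independent. Their probabilities have infinite sum over every quadrant $\{z\ge(m,m)\}$. By the Borel–Cantelli lemma for pairwise independent events, a.s. infinitely many of them occur in every such quadrant. Therefore $\limsup_zg(X(z))=1$ a.s., whether $z\to\infty$ means $|z|\to\infty$ or $\min(z_1,z_2)\to\infty$.
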